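\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}

\begin{document}

\title{A sharp threshold for the exact spectral identification\\ of networks with non-identical units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral network identification infers the Laplacian eigenvalues of a graph from the eigenvalues of the dynamics of diffusively coupled units. Mauroy and Hendrickx observed that, for unweighted graphs, this can still be done exactly when the units differ by a sufficiently small amount. We determine how small this amount must be in the worst case.

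Consider any controllable and observable linear unit with scalar coupling, and directed graphs with $n$ vertices, each influenced by at most $\Delta$ others. The largest tolerable perturbation of the local state matrices is $((4+o(1))/\Delta)^n$ when $\Delta\to\infty$ and $\Delta\log\Delta=o(n)$. Without a degree bound, it is $n^{-(1+o(1))n}$. These thresholds are the same whether or not the perturbation is known.

We also show that very few non-identical units suffice. In strongly connected directed graphs with $\Delta=5$, an exponentially small change in one unit can hide a constant difference in algebraic connectivity. In connected undirected graphs with $\Delta\geq9$, a change of size $\Delta^{-\Omega(n)}$ in two units prevents exact identification.
\end{abstract}

\section{Introduction}

The topology of a large network can rarely be reconstructed from data, since few of its nodes can be measured. Mauroy and Hendrickx \cite{MH} proposed to identify the Laplacian spectrum instead. Their method first extracts the eigenvalues of the collective dynamics from a few measurements, and then converts them into Laplacian eigenvalues. The second step is exact when the units are identical, controllable, and observable. The framework was later extended to external inputs \cite{MH2} and to vector-valued coupling \cite{GM}, and a related method for multiagent networks was given in \cite{HBP}. These works assume identical units, and both \cite{MH2} and \cite{GM} leave non-identical units for future research.

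Two observations on exact identification with non-identical units are made in \cite[Section 3.3]{MH}. The first is a counterexample on four vertices, in which one unit differs from the others by an amount of order one. The second is that exact identification remains possible for unweighted graphs if the perturbation is small enough. No bound is given. Since unweighted graphs form a discrete set, one might hope that a good algorithm could round away a moderate heterogeneity, especially a known one.

In this paper, we compute the worst-case tolerance. For directed graphs with $n$ vertices, each influenced by at most $\Delta$ others, it is $((4+o(1))/\Delta)^n$ in the range $\Delta\to\infty$, $\Delta\log\Delta=o(n)$. The constant $4$ does not depend on the local dynamics. It appears because $\Delta/4$ is the logarithmic capacity of the interval $[0,\Delta]$ containing the degrees. For scalar units, the same transition occurs with unknown, uniformly distributed perturbations. We then give two examples with a perturbation of size $\Delta^{-\Omega(n)}$: one with a single non-identical unit in a strongly connected graph ($\Delta\geq5$), and one with two such units in an undirected graph ($\Delta\geq9$). All the results concern the second step of the method. The observer is given every eigenvalue of the dynamics without error, but not the modes.

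Related questions have been studied in matrix theory. The additive inverse eigenvalue problem \cite{Fr} asks for a diagonal perturbation that produces a given spectrum, and Ambarzumian-type theorems \cite{HK} compare a matrix with its own diagonal perturbations. The smallest gap between two eigenvalues of an integer matrix is studied in \cite{ALPS}, where the lower bound relies on integrality and Hadamard's inequality, as ours does. Our examples must meet a different requirement: one small perturbation must make all the eigenvalues of two networks coincide exactly.

Section \ref{sec:problem} defines the threshold, and Section \ref{sec:threshold} determines its asymptotic value. Section \ref{sec:few} treats networks with one or two non-identical units. Open questions are collected in Section \ref{sec:conclu}, and three technical proofs are deferred to Appendix \ref{app}.

\section{Problem statement}
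\label{sec:problem}

\subsection{Networks of non-identical units}

All graphs are unweighted, and they are directed unless stated otherwise. The adjacency matrix satisfies $W_{ij}\in\{0,1\}$ and $W_{ii}=0$, and we say that $i$ \emph{listens to} $j$ if $W_{ij}=1$. As in \cite{MH}, the degree of $i$ is $d_i=\sum_jW_{ij}$ and the Laplacian matrix is $L=\diag(d_i)-W$. A bound on the degrees does not restrict the number of vertices that listen to a given vertex.

The units have states $x_k\in\mathbb{R}^m$ and obey
\[
\dot x_k=(A+\delta A_k)x_k+Bu_k,\qquad y_k=C^Tx_k,\qquad u_k=\sum_{j=1}^nW_{kj}(y_j-y_k).
\]
The matrix $A$ and the vectors $B,C\in\mathbb{R}^m$ are fixed and known, and we assume throughout that $(A,B,C)$ is controllable and observable. The network dynamics is $\dot X=(K+\delta K)X$, with
\[
K=I_n\otimes A-L\otimes BC^T,\qquad \delta K=\diag(\delta A_1,\dots,\delta A_n).
\]
The heterogeneity is measured by $\|\delta K\|=\max_k\|\delta A_k\|_2$. Spectra $\sigma(\cdot)$ are always counted with multiplicity.

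Let $a(z)=\det(zI-A)$ and $b(z)=C^T\operatorname{adj}(zI-A)B$. These polynomials are coprime, by controllability and observability. Define $a_k,b_k$ in the same way from $A+\delta A_k$. The identity $\det(I+UV)=\det(I+VU)$ gives
\begin{equation}
\label{eq:char}
\det(zI-K-\delta K)=\det\big(\diag(a_k(z))+\diag(b_k(z))\,L\big).
\end{equation}

\subsection{How much heterogeneity can be tolerated?}

We define the \emph{threshold} $\varepsilon(n,\Delta)$ as the infimum of $\|\delta K\|$ over all perturbations for which two graphs on $\{1,\dots,n\}$, with degrees at most $\Delta$, satisfy
\begin{equation}
\label{eq:fail}
\sigma(K_1+\delta K)=\sigma(K_2+\delta K),\qquad \sigma(L_1)\neq\sigma(L_2).
\end{equation}
When \eqref{eq:fail} holds, no algorithm can infer the Laplacian spectrum from the eigenvalues of the dynamics, even if it knows $\delta K$. The observation in \cite{MH} is that $\varepsilon(n,\Delta)>0$.

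Our examples consist of two graphs and a real diagonal matrix $E$ such that
\begin{equation}
\label{eq:failE}
\sigma(L_1+E)=\sigma(L_2+E),\qquad \sigma(L_1)\neq\sigma(L_2).
\end{equation}
Such an example applies to every local dynamics. Indeed, for $\delta K=-E\otimes BC^T$, the characteristic polynomial of $K+\delta K$ is $\det(a(z)I+b(z)(L+E))$. Hence \eqref{eq:failE} implies \eqref{eq:fail}, with $\|\delta K\|=\|B\|\,\|C\|\,\|E\|$. For the scalar unit $A=-1$, $B=C=1$, these networks are stable whenever $\|E\|<1$, by Gershgorin's theorem.

\section{Threshold for exact spectral identification}
\label{sec:threshold}

In this section, we first bound the threshold from below. We then construct networks that attain the bound, and finally consider random perturbations.

\subsection{Identifiability below the threshold}

Here the two networks may have different perturbations, so that the results also cover unknown heterogeneity. We write $P_i(\zeta)=\det(\zeta I-L_i)$ and denote the degrees of the $i$th graph by $d_j^{(i)}$.

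\begin{lemma}
\label{lem:poly}
There is a constant $\kappa=\kappa(A,B,C)>0$ with the following property. Assume that the degrees are at most $\Delta$, with $\Delta\geq2$, and that
\begin{equation}
\label{eq:same}
\sigma(K_1+\delta K_1)=\sigma(K_2+\delta K_2),\qquad \|\delta K_1\|,\|\delta K_2\|\leq\varepsilon.
\end{equation}
If $\varepsilon\leq\Delta^{-\kappa}$, then for all complex $\zeta$ with $|\zeta|\leq2\Delta$,
\begin{equation}
\label{eq:poly}
|P_1(\zeta)-P_2(\zeta)|\leq n\varepsilon\Delta^\kappa\sum_{i=1}^2\prod_{j=1}^n\big(|\zeta-d_j^{(i)}|+\sqrt\Delta+1\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be an eigenvalue of $A-\zeta BC^T$. Then $|z|=O(\Delta)$ and $a(z)=-\zeta b(z)$. Fix polynomials $f,g$ with $fa+gb=1$. Since $b(z)(g(z)-\zeta f(z))=1$, we have $|b(z)|^{-1}\leq\Delta^{O(1)}$. For $\varepsilon\leq1$, the differences $|a_k(z)-a(z)|$ and $|b_k(z)-b(z)|$ are at most $\varepsilon\Delta^{O(1)}$. Dividing \eqref{eq:char} by $(-b(z))^n$, we obtain
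\[
\det(\zeta I-L_1+Y_1)=\det(\zeta I-L_2+Y_2),
\]
where every row of $Y_1$ and $Y_2$ has Euclidean norm at most $\varepsilon\Delta^\kappa\leq1$, for a suitable $\kappa$. Row $j$ of $\zeta I-L_i$ has norm at most $|\zeta-d_j^{(i)}|+\sqrt\Delta$. Removing the rows of $Y_i$ one at a time, and bounding each change of the determinant by Hadamard's inequality, gives \eqref{eq:poly}.
\end{proof}

\begin{proposition}
\label{prop:lower}
Consider two graphs with $n$ vertices and degrees at most $\Delta$, where $2\leq\Delta<n$. Then \eqref{eq:same} implies $\sigma(L_1)=\sigma(L_2)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\varepsilon<(2n)^{-1}\Delta^{-\kappa}(3\Delta)^{-n}$;
\item[(ii)] $\varepsilon\leq((4-\theta)/\Delta)^n$, where $0<\theta<4$ and $\Delta\geq\Delta_0(\theta,A,B,C)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $R=P_1-P_2$ is nonzero. It has integer coefficients, so Cauchy's estimate for its leading coefficient gives
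\begin{equation}
\label{eq:cauchy}
\max_{|\zeta-c|=\rho}|R(\zeta)|\geq\rho^{\deg R}\qquad(c\in\mathbb{C},\ \rho>0).
\end{equation}
For $c=0$ and $\rho=1$, each factor of the products in \eqref{eq:poly} is at most $3\Delta$. This proves (i).

If (ii) is false, there is a sequence of counterexamples with $\Delta\to\infty$ and $\varepsilon=((4-\theta)/\Delta)^n$. We first show that the two graphs have asymptotically the same degree distribution. Taking $c=0$ and $\rho=\Delta$ gives $\Delta^{\deg R}\leq2n\Delta^\kappa12^n$, so that $\deg R=o(n)$. By Newton's identities, $\tr L_1^k=\tr L_2^k$ eventually holds for every fixed $k$. In the expansion of $(\diag(d_j)-W)^k$, a term with $s\geq1$ factors $W$ has trace at most $\Delta^{k-s}\tr W^s\leq n\Delta^{k-1}$ in absolute value. Thus
\[
\frac{\tr L^k}{n\Delta^k}=\frac1n\sum_{j=1}^n\Big(\frac{d_j}{\Delta}\Big)^k+O\Big(\frac{2^k}{\Delta}\Big).
\]
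Along a subsequence, the empirical distributions of $d_j^{(1)}/\Delta$ and of $d_j^{(2)}/\Delta$ therefore converge weakly to the same probability measure $\mu$ on $[0,1]$.

We now use the classical identity (see e.g. \cite{Ra})
\[
\int_0^1\frac{\log|y-x|}{\pi\sqrt{y(1-y)}}\,dy=-\log4\qquad(0\leq x\leq1).
\]
Integrating it against $\mu$ shows that $\int\log|y-x|\,d\mu(x)\leq-\log4$ for some $y\in[0,1]$. Fix $t>0$. On the circle $|\zeta-y\Delta|=1$, each factor in \eqref{eq:poly} is eventually at most $\Delta(|y-d_j^{(i)}/\Delta|+t)$. We apply \eqref{eq:cauchy} on this circle, take logarithms, divide by $n$, and pass to the limit. This gives
\[
0\leq\log(4-\theta)+\int\log(|y-x|+t)\,d\mu(x).
\]
Letting $t$ decrease to $0$, we obtain $0\leq\log(4-\theta)-\log4$, a contradiction.
\end{proof}

\subsection{Impossibility at the threshold}
\label{sec:upper}

The previous proof suggests that the hardest networks have degrees that follow the arcsine law. We use such networks to show that the constant $4$ cannot be improved.

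\begin{proposition}
\label{prop:sharp}
If $\Delta\to\infty$ and $\Delta\log\Delta=o(n)$, then
\begin{equation}
\label{eq:sharp}
\varepsilon(n,\Delta)=\Big(\frac{4+o(1)}{\Delta}\Big)^n.
\end{equation}
If we only assume $\Delta\to\infty$ and $\Delta<n$, then $\varepsilon(n,\Delta)=\Delta^{-(1+o(1))n}$. In particular, $\varepsilon(n,n-1)=n^{-(1+o(1))n}$.
\end{proposition}

\paragraph{Construction} Assume that $\Delta\to\infty$ and $\Delta\log\Delta=o(n)$, and set
\[
J=\lfloor\Delta^{1/3}\rfloor,\qquad M=\lfloor(n-\Delta)/J\rfloor,\qquad\nu=JM.
\]
Let $\tau_1,\dots,\tau_J$ be the zeros of the Chebyshev polynomial of degree $J$, rescaled to $[1,\Delta-2]$, and let $t_j$ be an integer nearest to $\tau_j$.

Take $J$ paths of $M$ vertices and $n-\nu\geq\Delta$ auxiliary vertices. One auxiliary vertex is a root that listens to nobody, and the other auxiliary vertices listen only to the root. Each vertex of path $j$ listens to its neighbors on the path and to $t_j$ auxiliary vertices. The first vertex of path $j$ listens to one more vertex, which is
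\begin{itemize}
\item another auxiliary vertex in the graph $\mathcal{G}_1$;
\item the last vertex of path $j-1$ (modulo $J$) in the graph $\mathcal{G}_2$.
\end{itemize}
All degrees are at most $\Delta$. The matrices $L_1,L_2$ are block triangular, with the same auxiliary block. Let $N_1,N_2$ be their blocks on the $\nu$ path vertices. Then $N_1=\bigoplus_j(t_jI+T_M)$, where $T_M$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$.

The only cycle of $\mathcal{G}_2$ that uses an edge between two paths visits all $\nu$ path vertices. Expanding the determinant over permutations, we get
\begin{equation}
\label{eq:ring}
\det(\lambda I-N_2-\diag\delta)=\det(\lambda I-N_1-\diag\delta)\pm1\qquad\text{for all }\delta\in\mathbb{C}^\nu.
\end{equation}
In particular, $\sigma(L_1)\neq\sigma(L_2)$.

Let $P$ be the characteristic polynomial of the symmetric matrix $N_1$. Denote its eigenvalues by $\lambda_k$ and its orthonormal eigenvectors by $\phi_k$, and set $\Gamma_{ki}=\phi_k(i)^2$. The following lemma is proved in Appendix \ref{app}.

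\begin{lemma}
\label{lem:paths}
For large $n$, the eigenvalues $\lambda_k$ are at least $n^{-2}$ apart, the matrix $\Gamma$ is invertible with $\|\Gamma^{-1}\|_\infty\leq2n$, and
\[
\eta\triangleq\max_k|P'(\lambda_k)|^{-1}\leq\big((4+o(1))/\Delta\big)^n.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The lower bounds follow from Proposition \ref{prop:lower}. For the upper bound in \eqref{eq:sharp}, we use the graphs above, with $n$ large.

Let $\delta\in\mathbb{C}^\nu$ satisfy $\|\delta\|_\infty\leq n^{-4}$. By the Bauer--Fike theorem and continuity, $N_1+\diag\delta$ has simple eigenvalues $\Lambda_k(\delta)$ with $|\Lambda_k(\delta)-\lambda_k|\leq\|\delta\|_\infty$. The map $\Lambda$ is holomorphic, and its derivative at $0$ is $\Gamma$. Cauchy's estimates give
\begin{equation}
\label{eq:taylor}
\|\Lambda(\delta)-\Lambda(0)-\Gamma\delta\|_\infty\leq2n^4\|\delta\|_\infty^2\qquad\text{for }\|\delta\|_\infty\leq n^{-4}/2.
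\end{equation}
On the circle $|\lambda-\Lambda_k(\delta)|=4\eta$, we have
\[
\prod_l|\lambda-\Lambda_l(\delta)|\geq4\eta\,|P'(\lambda_k)|\,(1-3n^{-2})^n>1.
\]
By \eqref{eq:ring} and Rouch\'e's theorem, $N_2+\diag\delta$ has exactly one eigenvalue $\tilde\Lambda_k(\delta)$ in each of these $\nu$ disjoint discs. The map $\tilde\Lambda$ is holomorphic, it is real for real $\delta$, and
\begin{equation}
\label{eq:close}
\|\tilde\Lambda(\delta)-\Lambda(\delta)\|_\infty\leq4\eta.
\end{equation}

To obtain an exact equality with a common perturbation, we relabel the vertices of $\mathcal{G}_2$. Let $S$ be the cyclic shift on $\mathbb{R}^\nu$, and let $Z$ be the subspace of vectors with zero sum. For $\delta\in Z$,
\[
\|\delta\|_\infty\leq\max_i\delta_i-\min_i\delta_i\leq n\|(I-S)\delta\|_\infty.
\]
The matrix $\Gamma$ is doubly stochastic, so it preserves $Z$. Hence $H=\Gamma(I-S)$ is a bijection of $Z$ whose inverse has norm at most $2n^2$. Write
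\[
\Lambda(\delta)-\tilde\Lambda(S\delta)=H\delta+\Psi(\delta).
\]
The left side lies in $Z$ because $\tr N_1=\tr N_2$, so $\Psi(\delta)\in Z$. On the ball $\{\delta\in Z:\|\delta\|_\infty\leq10n^2\eta\}$, the bounds \eqref{eq:taylor} and \eqref{eq:close} give
\[
\|\Psi(\delta)\|_\infty\leq4\eta+4n^4(10n^2\eta)^2\leq5\eta.
\]
Thus $-H^{-1}\Psi$ maps this ball into itself. Brouwer's theorem provides a fixed point, at which $\Lambda(\delta)=\tilde\Lambda(S\delta)$. After a cyclic relabeling of the path vertices of $\mathcal{G}_2$, we have \eqref{eq:failE}, where $E$ equals $\diag\delta$ on the paths and $0$ elsewhere. Since $\|E\|\leq10n^2\eta$, this proves \eqref{eq:sharp}.

For general $\Delta\to\infty$, apply \eqref{eq:sharp} to $\Delta'=\min(\Delta,\lfloor n/\log^2n\rfloor)$. The result follows from $\varepsilon(n,\Delta)\leq\varepsilon(n,\Delta')$ and $\log\Delta'\sim\log\Delta$.
\end{proof}

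\subsection{Randomly distributed units}

The perturbation found above is finely tuned. The next result shows that no tuning is needed when the perturbation is unknown. It uses a random model of the type considered in \cite[Section 4.2]{MH}, and its proof is in Appendix \ref{app}.

\begin{proposition}
\label{prop:random}
Consider scalar units with $B=C=1$, where the $\delta A_k$ are independent and uniform on $[-s,s]$. Fix $\theta>0$, and assume that $\Delta\to\infty$, $\Delta\log\Delta=o(n)$, and
\[
\big((4+\theta)/\Delta\big)^n\leq s\leq n^{-6}.
\]
For the two graphs of Section \ref{sec:upper}, the total variation distance between the laws of $\sigma(K_1+\delta K)$ and $\sigma(K_2+\delta K)$ tends to $0$.
\end{proposition}

In this range, every estimator based on the eigenvalues returns a wrong Laplacian spectrum with probability at least $1/2-o(1)$ on one of the two graphs. For $s\leq((4-\theta)/\Delta)^n$, Proposition \ref{prop:lower} provides an estimator that is never wrong.

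\section{Networks with one or two non-identical units}
\label{sec:few}

In Section \ref{sec:upper}, almost all the units may be perturbed, the graphs are not strongly connected, and the two Laplacian spectra are extremely close. We now show that none of these features is needed for an exponentially small perturbation to prevent identification.

\subsection{Directed graphs with one non-identical unit}

The algebraic connectivity $\lambda_2$ of a strongly connected graph is the smallest real part of its nonzero Laplacian eigenvalues.

\begin{proposition}
\label{prop:one}
Let $\Delta\geq5$, $\ell\geq1$, and $n\geq9\ell+\Delta+4$ be integers, and set $\delta=(\Delta-3)^{-\ell}$. There are two strongly connected graphs with $n$ vertices and degrees at most $\Delta$ that satisfy \eqref{eq:failE} with $E=\diag(\delta,0,\dots,0)$, and for which
\[
\lambda_2(L_1)=3,\qquad\lambda_2(L_2)\leq3-\delta^{27/(n-\Delta)}.
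\]
\end{proposition}

The construction uses two chains of vertices whose gains differ by a factor $1/\delta$. The perturbation acts on the output of the first chain and cancels the effect of a rewiring at the output of the second.

\begin{proof}
\emph{Construction.} Let $k=n-9\ell-\Delta-3\geq1$. The vertices $1,2,3,4$ are called outer. The other vertices are called inner and are listed below, with $t=1,\dots,\ell$ and the conventions $s_0=c_0$, $p_0^+=s_k$, $p_0^-=c_0$.
\begin{center}
\begin{tabular}{llc}
\hline
vertex & inner vertices it listens to & degree\\
\hline
$c_0$ & none & $2$\\
$c_1,\dots,c_{\Delta-3}$ & $c_0$ & $3$\\
$s_i$ ($1\leq i\leq k$) & $s_{i-1}$ & $3$\\
$e_t^\pm$ & $p_{t-1}^\pm$ & $3$\\
$f_t^\pm$ & $p_{t-1}^\pm,\ c_1,\dots,c_{\Delta-3}$ & $\Delta$\\
$p_t^\pm$ & $e_t^\pm,\ f_t^\mp$ & $4$\\
$q_0$ & $s_k$ & $3$\\
$q_{3t-2}$ & $q_{3t-3}$ & $3$\\
$q_{3t-1}$ & $q_{3t-2},\ c_1$ & $4$\\
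$q_{3t}$ & $q_{3t-1},\ c_1,\dots,c_{\Delta-3}$ & $\Delta$\\
\hline
\end{tabular}
\end{center}
In addition, $s_1$ listens to $1$ and $2$, and every other inner vertex listens to $3$ and $4$. Write $p^\pm=p_\ell^\pm$ and $q=q_{3\ell}$. In $\mathcal{G}_1$, the vertices $1$ and $3$ listen to $\{p^-,c_0,c_1\}$, and the vertices $2$ and $4$ listen to $\{p^+,q,c_1\}$. The graph $\mathcal{G}_2$ differs only in that $1$ listens to $\{p^+,q,c_1\}$ and $2$ listens to $\{p^-,q,c_1\}$. In both graphs, every vertex is joined to $3$ by directed paths in both directions, so the graphs are strongly connected.

\emph{Perturbed spectra.} Fix $\lambda\notin\{3,4,\Delta\}$, and set $x=3-\lambda$ and $\pi(x)=x(x+1)(x+\Delta-3)$. We view the rows of $L+E-\lambda I$ as linear forms in $y\in\mathbb{C}^n$, and define
\[
\hat y_i=y_i-y_{c_0},\qquad w=y_1+y_2-y_3-y_4,\qquad g=y_{p^+}-y_{p^-}.
\]
For an inner vertex $i$, row $i$ minus row $c_0$ is
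\begin{equation}
\label{eq:row}
(d_i-\lambda)\hat y_i-\sum_{j\text{ inner}}W_{ij}\hat y_j-\mathbf{1}_{\{i=s_1\}}\,w.
\end{equation}
If all inner rows vanish at $y$, then $\hat y_{c_j}=0$ for all $j$, and
\[
y_{p_t^+}-y_{p_t^-}=\frac1{x+1}\Big(\frac1x-\frac1{x+\Delta-3}\Big)\big(y_{p_{t-1}^+}-y_{p_{t-1}^-}\big)=\frac{\Delta-3}{\pi(x)}\big(y_{p_{t-1}^+}-y_{p_{t-1}^-}\big).
\]
It follows that $\delta g=\pi(x)^{-\ell}\hat y_{s_k}=x\hat y_q$. The form $\hat y_q-\delta g/x$ is therefore a linear combination of the inner rows.

Let $\rho_1,\rho_2$ be the first two rows for $\mathcal{G}_1$. The corresponding rows for $\mathcal{G}_2$ are $\rho_1-g-\hat y_q$ and $\rho_2+g$. By adding inner rows, we can replace the former by $\rho_1-(x+\delta)g/x$. Now substitute
\[
y_1\mapsto y_1+g/x,\qquad y_2\mapsto y_2-g/x.
\]
This substitution has determinant $1$ and turns the two rows into $\rho_1,\rho_2$. The other rows do not change, since they involve $y_1,y_2$ only through their sum. Hence $\det(L_1+E-\lambda I)=\det(L_2+E-\lambda I)$, and this polynomial identity extends to all $\lambda$.

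\emph{Laplacian spectra.} The vectors that are constant on the inner vertices and constant on the outer vertices form an invariant plane for $L_1$ and $L_2$, with eigenvalues $0$ and $5$. On the quotient by this plane, we use the coordinates
\[
w,\qquad\hat y_i\ \ (i\text{ inner},\ i\neq c_0),\qquad y_1-y_3,\qquad y_3-y_4.
\]
The subgraph on the inner vertices is acyclic, and $w(L_1y)=3w(y)$. By \eqref{eq:row}, $L_1$ is triangular in these coordinates, with diagonal entries $3$, $4$, and $\Delta$. Thus $\lambda_2(L_1)=3$.

For the second graph, $w(L_2y)=3w(y)-\hat y_q$. This creates exactly one cycle in the quotient matrix, through $w,s_1,\dots,s_k,q_0,\dots,q_{3\ell}$, and all its entries are $-1$. Therefore
\[
\det(L_2-\lambda I)=\det(L_1-\lambda I)\big(1-x^{-k-2}\pi(x)^{-\ell}\big).
\]
The equation $x^{k+2}\pi(x)^\ell=1$ has a root $x_*\in(0,1)$, and $3-x_*\in\sigma(L_2)$. On $(0,1)$ we have $\pi(x)\leq2(\Delta-2)x\leq(\Delta-3)^3x$, so that $x_*^{k+\ell+2}\geq\delta^3$. The result follows from $k+\ell+2\geq(n-\Delta)/9$.
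\end{proof}

\begin{example}[One thousand units]
Take $n=1000$, $\Delta=5$, and $\ell=100$. One unit is perturbed by $2^{-100}<10^{-30}$. The root $x_*$ solves $x^{194}((x+1)(x+2))^{100}=1$, so $x_*>1/2$. The two dynamics have exactly the same eigenvalues, but one graph has $\lambda_2=3$ and the other has $\lambda_2<2.5$. \hfill$\diamond$
\end{example}

\begin{remark}
The exponent of $\delta$ has the optimal order. Under the assumptions of Lemma \ref{lem:poly}, evaluating \eqref{eq:poly} at an eigenvalue of $L_1$ shows that it lies within $5\Delta(2n\Delta^\kappa\varepsilon)^{1/n}$ of $\sigma(L_2)$, and conversely. This is the usual Ostrowski--Elsner argument \cite{SS}. Perturbation bounds are set aside in \cite{MH} as too conservative. Proposition \ref{prop:one} shows that, for fixed $\Delta\geq5$, no estimator based on the eigenvalues can improve the exponent $1/n$ by more than a constant factor. \hfill$\diamond$
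\end{remark}

\subsection{Undirected graphs with two non-identical units}

For undirected graphs, \eqref{eq:failE} and Weyl's inequality imply that the ordered Laplacian eigenvalues differ by at most $2\|E\|$. Large errors of the kind found above are therefore impossible. Exact identification nevertheless still fails at the scale $\Delta^{-\Omega(n)}$.

\begin{proposition}
\label{prop:two}
For all sufficiently large $n$ and all $9\leq\Delta<n$, there are two connected undirected graphs with $n$ vertices and degrees at most $\Delta$ that satisfy \eqref{eq:failE} with
\[
E=\diag(\delta,\delta,0,\dots,0),\qquad0<|\delta|\leq\Delta^{-n/3000}.
\]
\end{proposition}

Together with Proposition \ref{prop:lower}(i), this shows that the threshold for connected undirected graphs is $\Delta^{-\Theta(n)}$, uniformly in $9\leq\Delta<n$.

The proof encodes a long product of rotations in a graph. It uses the change of variables of the Feynman--Kitaev clock construction \cite{KSV}, and the representation of signed graphs by 2-lifts (see e.g. \cite{BL}). We identify $\mathbb{R}^4$ with the quaternions $g=g_0+g_1\qi+g_2\qj+g_3\qk$. Let $Q\geq5$ be a power of $5$, and set $h=(Q-1)/2$. A \emph{letter} is a quaternion $\alpha+e$, where $\alpha$ is an integer with $|\alpha|\leq h$ and $e\in\{\pm\qi,\pm\qj,\pm\qk\}$. The following lemma is proved in Appendix \ref{app}.

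\begin{lemma}
\label{lem:word}
There are absolute constants $\ell_0,C_0$ such that, for every $Q$ and every $\ell\geq\ell_0$, some product $g$ of $4\ell+1$ letters satisfies $g_0g_1\neq0$ and
\[
0<|g_0/g_1-g_1/g_0|\leq C_0(4Q/5)^{-\ell/3}.
\]
At least two of the axes $\qi,\qj,\qk$ occur among these letters.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $Q$ be the largest power of $5$ with $Q+4\leq\min(\Delta,n/2)$, and set $\ell=\lfloor n/320\rfloor-1$ and $r=4\ell+1$. Take $g=\gamma_r\cdots\gamma_1$ from Lemma \ref{lem:word}, with $\gamma_s=\alpha_s+e_s$, and set $\delta=g_0/g_1-g_1/g_0$. Since $\Delta<10Q+8\leq(4Q/5)^3$, we have $0<|\delta|\leq C_0\Delta^{-\ell/9}\leq\Delta^{-n/3000}$ for large $n$.

\emph{Two signed matrices.} Consider the $4\times4$ matrix
\[
X_\delta=\begin{pmatrix}\delta&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&0\\0&0\end{pmatrix}.
\]
We use quaternion variables $\xi_0$, $\xi_\infty$, and $\xi_s',\xi_s''$ for $1\leq s\leq r$, which gives $N=8r+8$ real coordinates. Let $S_\pm(\delta)$ be the symmetric matrices of the quadratic forms
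\begin{align*}
&\sum_{s=1}^r\Big(\alpha_s(|\xi_s'|^2-|\xi_s''|^2)+2\langle\xi_s',e_s\xi_s''\rangle\Big)+2\sum_{s=1}^{r-1}\langle\xi_s'-\xi_s'',\xi_{s+1}'+\xi_{s+1}''\rangle\\
&\qquad+2\langle\xi_0,\xi_1'+\xi_1''\rangle+2\langle\xi_r'-\xi_r'',\xi_\infty\rangle\pm\langle\xi_0,X_0\xi_0\rangle+\langle\xi_\infty,X_\delta\xi_\infty\rangle.
\end{align*}
The off-diagonal entries are $0$ or $\pm1$, and at most five are nonzero in each row. The diagonal entries of $S_\pm(0)$ are integers in $[-h,h]$. The matrices $S_+$ and $S_-$ differ only in the sign of one symmetric pair of off-diagonal entries.

\emph{Their spectra.} Set $x_s=(\xi_s'+\xi_s'')/\sqrt2$ and $y_s=(\xi_s'-\xi_s'')/\sqrt2$. Multiplication by $e_s$ is skew-symmetric, so the $s$th term of the first sum equals $2\langle y_s,\gamma_sx_s\rangle$. Let $U_s$ be the product $\gamma_r\cdots\gamma_{s+1}$ divided by its norm, with $U_r=1$. The passage to the variables $U_0\xi_0$, $U_{s-1}x_s$, $U_sy_s$, $\xi_\infty$ is orthogonal, and it transforms $S_\pm(\delta)$ into
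\begin{equation}
\label{eq:gauge}
T\otimes I_4\pm F_0\otimes Y+F_\infty\otimes X_\delta.
\end{equation}
Here $T$ is the adjacency matrix of a path on $2r+2$ vertices with weights $\sqrt2,|\gamma_1|,2,|\gamma_2|,\dots,2,|\gamma_r|,\sqrt2$, and $F_0,F_\infty$ are the projections on its two ends. Moreover, $Y=uv^T+vu^T$, with
\[
u=g/|g|=(g_0,g_1,g_2,g_3)/|g|,\qquad v=g\qi/|g|=(-g_1,g_0,g_3,-g_2)/|g|.
\]

Let $O$ be the direct sum of two plane reflections, the first fixing $(g_0,g_1)$ and the second fixing $(g_2,g_3)$. Then $Ou=u$ and $Ov=-v$, so that $OYO=-Y$. By the choice of $\delta$, the vector $(g_0,g_1)$ is an eigenvector of the first block of $X_\delta$, so that $OX_\delta O=X_\delta$. Conjugation by $I\otimes O$ thus shows that $S_+(\delta)$ and $S_-(\delta)$ have the same spectrum.

Next, replace $\delta$ by $0$ in \eqref{eq:gauge}, and expand the trace of the $(4r+4)$th power over closed walks on the path, with a loop at each end. Only walks that use the loop $Y$ an odd number of times depend on the sign. Those that avoid the loop $X_0$ contribute nothing, since odd powers of $Y$ have zero trace. The others must cross the path twice, which takes $4r+2$ steps, so they use each loop exactly once. The difference of the two traces is therefore a positive multiple of
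\[
\tr(YX_0)=2(g_0^2-g_1^2)/|g|^2\neq0.
\]
Hence $S_+(0)$ and $S_-(0)$ have different spectra.

\emph{Realization by graphs.} For $S=S_\pm(0)$, take two vertices $i^+,i^-$ for each coordinate $i$. For $i\neq j$, add the edges $i^+j^+$ and $i^-j^-$ if $S_{ij}=-1$, and the edges $i^+j^-$ and $i^-j^+$ if $S_{ij}=1$. Let $\nu_i\leq5$ be the resulting degree of $i^\pm$, and set
\[
m_i=h+5+S_{ii}-\nu_i\in[0,Q+4].
\]
Split the coordinates into $\lceil2N/(Q+3)\rceil$ groups of size at most $(Q+3)/2$, and give each group $Q+4$ auxiliary vertices. Join both $i^+$ and $i^-$ to the first $m_i$ auxiliary vertices of their group, and discard the unused auxiliary vertices. There are now at most $5N+Q+4=160\ell+Q+84\leq n$ vertices. Attach a path to one auxiliary vertex to reach exactly $n$ vertices. We make the same choices for both signs.

All degrees are at most $Q+4\leq\Delta$. The graph of nonzero entries of $S$ is connected, because two different axes occur among the $e_s$. Some $m_i$ is positive, so some pair $i^+,i^-$ has a common neighbor. Both graphs are therefore connected.

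Let $E$ equal $\delta$ on the two vertices associated with the first coordinate of $\xi_\infty$, and $0$ elsewhere. The involution that exchanges each $i^+$ with $i^-$ commutes with $L$ and $E$. On even vectors, $L$ and $L+E$ do not depend on the choice of sign. On odd vectors, they act as $S_\pm(0)+(h+5)I$ and $S_\pm(\delta)+(h+5)I$, respectively. This proves \eqref{eq:failE}.
\end{proof}

\section{Conclusion}
\label{sec:conclu}

We have determined how far the exact identification result of \cite{MH} extends to unweighted networks of non-identical units. For directed graphs with $\Delta\to\infty$ and $\Delta\log\Delta=o(n)$, the worst-case tolerance is $((4+o(1))/\Delta)^n$. A tolerance of the form $\Delta^{-\Theta(n)}$ persists for connected undirected graphs with $\Delta\geq9$, even when only two units differ. In directed graphs, a single known and exponentially small defect can hide a constant change in algebraic connectivity. Guarantees for larger perturbations must therefore restrict the graphs or the perturbations, accept an error, or use more data than the eigenvalues.

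\paragraph{Perspectives} We have not determined whether the constant $4$ remains correct when $\Delta$ is of order $n/\log n$ or larger. For undirected graphs, the constant in the exponent is open, as are the cases $3\leq\Delta\leq8$ and the case of a single non-identical unit. It would also be useful to know how much the threshold improves for a typical random graph, or when the measured modes are used together with the eigenvalues.

\appendix

\section{Proofs}
\label{app}

\subsection{Proof of Lemma \ref{lem:paths}}

\paragraph{Separation} For $k=1,\dots,M$, set $\omega_k=(2k-1)\pi/(2M+1)$. The matrix $T_M$ has eigenvalues $2-2\cos\omega_k\in(0,4)$ and unit eigenvectors $i\mapsto2\sin(i\omega_k)/\sqrt{2M+1}$. Consecutive eigenvalues differ by at least $4\sin^2(\pi/(2M+1))\geq n^{-2}$. The nodes $\tau_j$ are separated by $\Omega(\Delta/J^2)$, which tends to infinity. Hence eigenvalues from distinct paths $j,j'$ differ by at least
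\[
|\tau_j-\tau_{j'}|-5=(1-o(1))|\tau_j-\tau_{j'}|.
\]

\paragraph{Inverse of $\Gamma$} The matrix $\Gamma$ is block diagonal, so we consider one path. Extend $\delta\in\mathbb{R}^M$ to an even function on $\mathbb{Z}/(2M+1)\mathbb{Z}$, with $\delta_0=-2\sum_{i=1}^M\delta_i$. Its discrete Fourier transform vanishes at $0$, and its value at $\pm(2k-1)$ is
\[
-4\sum_{i=1}^M\delta_i\sin^2(i\omega_k)=-(2M+1)(\Gamma\delta)_k.
\]
These frequencies cover all nonzero residues. Fourier inversion gives $\|\delta\|_\infty\leq2M\|\Gamma\delta\|_\infty$.

\paragraph{Bound on $\eta$} Let $\lambda_k$ belong to path $j$, and let $p$ be the characteristic polynomial of $t_jI+T_M$. The adjugate of $(\lambda_k-t_j)I-T_M$ is $p'(\lambda_k)\phi_k\phi_k^T$, and its $(1,M)$ entry is $\pm1$. Therefore $|p'(\lambda_k)|\geq1$.

The derivative of the Chebyshev polynomial of degree $J$ has absolute value at least $J$ at each of its zeros, and its leading coefficient is $2^{J-1}$. After rescaling, this gives $\prod_{j'\neq j}|\tau_j-\tau_{j'}|\geq((\Delta-3)/4)^{J-1}$. Consequently,
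\[
|P'(\lambda_k)|\geq\big((1-o(1))\Delta/4\big)^{(J-1)M}.
\]
Finally, $n-(J-1)M\leq\Delta+J+n/J=o(n/\log\Delta)$. We may thus replace the exponent by $n$, at the cost of changing the $o(1)$ term. \qed

\subsection{Proof of Proposition \ref{prop:random}}

The auxiliary vertices contribute the same eigenvalues in both networks, independently of the path vertices. It suffices to compare the laws of $\Lambda(\delta)$ and $\tilde\Lambda(\delta)$ for $\delta$ uniform on $[-s,s]^\nu$. Set $\tau=16n\eta/s$. By Lemma \ref{lem:paths}, $n\tau\to0$.

Applying \eqref{eq:taylor} on the complex polydisc of radius $6s$ and using Cauchy's estimate, we get $\|\Lambda'(\delta)-\Gamma\|_\infty\leq24n^4s$ for $\|\delta\|_\infty\leq3s$. For complex $\delta$ with $\|\delta\|_\infty\leq2s$, consider the map
\[
\psi\mapsto\psi-\Gamma^{-1}\big(\Lambda(\delta+\psi)-\tilde\Lambda(\delta)\big)
\]
on the ball $\|\psi\|_\infty\leq\tau s$. For large $n$, its Lipschitz constant is at most $48n^5s\leq1/2$. By \eqref{eq:close}, its value at $0$ has norm at most $8n\eta=\tau s/2$. It therefore has a fixed point $\psi(\delta)$, which satisfies
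\[
\tilde\Lambda(\delta)=\Lambda(\delta+\psi(\delta)).
\]
As a uniform limit of iterates, $\psi$ is holomorphic, and it is real for real $\delta$. Cauchy's estimate gives $\|\psi'\|_\infty\leq\tau$ on $[-s,s]^\nu$.

The map $\delta\mapsto\delta+\psi(\delta)$ is thus injective on this cube, with Jacobian determinant at least $(1-\tau)^\nu$. The laws of $\delta$ and of $\delta+\psi(\delta)$ are both supported in $[-(1+\tau)s,(1+\tau)s]^\nu$, and both have densities at most $(2s(1-\tau))^{-\nu}$. Their total variation distance is therefore at most
\[
\Big(\frac{1+\tau}{1-\tau}\Big)^\nu-1\longrightarrow0.
\]
Applying $\Lambda$ to both random vectors cannot increase this distance. \qed

\subsection{Proof of Lemma \ref{lem:word}}

We first produce many non-proportional products by a $5$-adic ping-pong argument, a technique due to Tits \cite{Ti}. Let $\iota\in\mathbb{Z}_5$ satisfy $\iota^2=-1$. The assignment
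\[
\qi\mapsto\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\qj\mapsto\begin{pmatrix}\iota&0\\0&-\iota\end{pmatrix}
\]
makes the nonzero rational quaternions act by M\"obius transformations on the projective line over $\mathbb{Q}_5$. Choose an integer $\beta$ with $|\beta|\leq h$ and $\beta\equiv-\iota\pmod Q$. Then $\beta+\qj$ acts by $x\mapsto x(\beta+\iota)/(\beta-\iota)$, which maps $\mathbb{Z}_5$ into $Q\mathbb{Z}_5$. The letter $\alpha+\qi$ acts by $x\mapsto(\alpha x-1)/(x+\alpha)$. If $5\nmid\alpha$, the product $(\alpha+\qi)(\beta+\qj)$ therefore maps $\mathbb{Z}_5$ into $-1/\alpha+Q\mathbb{Z}_5$. These cosets are disjoint for the $4Q/5$ integers $\alpha$ with $|\alpha|\leq h$ and $5\nmid\alpha$.

Consider the $(4Q/5)^\ell$ products
\[
w=(\alpha_1+\qi)(\beta+\qj)\cdots(\alpha_\ell+\qi)(\beta+\qj)
\]
formed with these integers. The image of $0$ under $w$ determines $\alpha_1$. Canceling the first two letters and repeating, we see that the transformation determines all the $\alpha_s$. Proportional quaternions define the same transformation, so no two of these products are proportional.

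By a volume comparison on the unit sphere of $\mathbb{R}^4$, two of the products, say $w$ and $w'$, have directions at distance $O((4Q/5)^{-\ell/3})$. Then $f=\bar ww'$ is a product of $4\ell$ letters, it is not real, and $f/|f|$ is at the same distance from $1$. The cyclic permutation of $\qi,\qj,\qk$ is an automorphism that preserves the set of letters, so we may assume $f_1\neq0$.

Finally, set $g=(1+\qi)f$. Then $g_0=f_0-f_1$ and $g_1=f_0+f_1$ are nonzero for $\ell\geq\ell_0$, and
\[
\frac{g_0}{g_1}-\frac{g_1}{g_0}=\frac{-4f_0f_1}{f_0^2-f_1^2}.
\]
This quantity is nonzero and is $O((4Q/5)^{-\ell/3})$. The letters of $f$ use two different axes. \qed

\end{document}
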